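\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\vspace{0.15cm}\noindent\textbf{Proof of #1:}}

\begin{document}
\title{Synchronization and Chaos in Stochastic Lie-Bracket Optimization on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic Lie-bracket algorithm of Abdelgalil, Krstic, and Poveda is a model-free random ODE whose trajectories follow a Langevin-type diffusion on bounded time intervals. We determine when they do so forever. For every smooth objective with a unique, nondegenerate global minimizer on a compact manifold, the mean-square approximation is uniform in time if and only if a Lyapunov exponent $\lambda$ is nonpositive. Let the dither period $\eps$ be small and fixed. If $\lambda<0$, one stationary solution attracts each initial condition exponentially, with probability one. If $\lambda>0$, distinct solutions separate, and the approximation breaks down at time $(1+o(1))\log(1/\eps)/(2\lambda)$. The exponent depends on the measurement gain, which does not appear in the Langevin generator. At low temperature, it is negative for all gains in dimensions one and two, whereas in every higher dimension it changes sign at gains of the order of the inverse temperature. For Morse objectives on surfaces, we express its high-gain limit through a signed sum over the critical points.
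\end{abstract}

\begin{IEEEkeywords}
Stochastic optimization, Extremum Seeking, Lyapunov Exponents, Optimization on Manifolds.
\end{IEEEkeywords}

\section{INTRODUCTION}

\IEEEPARstart{E}{xtremum} seeking (ES) optimizes an unknown objective in real time from measurements of its value. Its classical theory describes trajectories on unbounded time intervals. Near an exponentially stable equilibrium of the averaged system, the true solutions remain close to the averaged ones forever, and they forget their initial conditions by converging to one periodic solution \cite{kw}. Lie-bracket averaging \cite{durr,sk} gives a systematic way to design such loops. Its guarantees are inherited from a gradient flow, so they are local when the objective has several wells.

Abdelgalil, Krstic, and Poveda \cite{akp} recently obtained global guarantees on compact manifolds by using an interpolated Brownian path as the dither. Their stochastic Lie-bracket approximation (SLBA) algorithm approximates an SDE with a Langevin generator. They prove closeness of \emph{trajectories} on finite horizons, and closeness of the \emph{law} to a Gibbs measure on the infinite horizon. The trajectory estimates for the related scheme in \cite{scheinker} are also finite-horizon; see \cite{lk} for earlier stochastic ES. This leaves open the two conclusions that the deterministic theory provides. Does the algorithm track its averaged system forever? Does a given dither signal produce a steady-state response that is independent of the initialization?

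In this paper we answer both questions for smooth objectives with a unique, nondegenerate global minimizer. Arbitrary other critical points and arbitrary spanning actuation frames are allowed. The answers depend on the gain $k$ that multiplies the measurement, although the limiting generator and its Gibbs measure do not depend on $k$. We prove the following.
\begin{enumerate}[(i)]
\item The mean-square tracking error vanishes uniformly in time, as the dither period $\eps$ tends to zero, exactly when a Lyapunov exponent $\lambda$ is nonpositive. For small fixed $\eps$, the algorithm synchronizes globally if $\lambda<0$. It is chaotic if $\lambda>0$, and we then identify the horizon of validity of averaging, including its leading constant (Theorem~\ref{thm:main}).
\item When the inverse temperature parameter $\kappa$ is large, $\lambda<0$ for every gain if the dimension is at most two. In every dimension $n\ge3$, we have $\lambda<0$ for $k\le\gamma_-\kappa$ and $\lambda>0$ for $k\ge\gamma_+\kappa$, where $\gamma_\pm$ depend only on the Hessian at the minimizer (Theorem~\ref{thm:low}).
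\item At any fixed temperature, $\lambda$ grows linearly in $k$ if $n\ge3$. The slope is explicit under a condition that holds for all analytic data. For Morse objectives on surfaces, $\lambda$ instead has a finite limit, which contains a Gibbs-weighted Euler characteristic and can have either sign (Theorem~\ref{thm:high}).
\end{enumerate}
Thus, in dimension three or more, \emph{every} objective in this class admits both a synchronizing and a chaotic tuning with the same limiting law. We do not determine the sign of $\lambda$ between the two thresholds in general. For linear objectives on spheres, we locate the transition exactly in the high-dimensional limit.

The link between Lyapunov exponents and the two-point motion of a stochastic flow is due to Baxendale and Stroock \cite{bs} and Baxendale \cite{bax}, under nondegeneracy hypotheses on that motion. Our proof of (i) follows their strategy, and borrows a truncated metric from \cite{hms} and a L\'evy-area obstruction from \cite{cc}. Here, no hypothesis on the two-point motion is needed, and the estimates cover the implemented ODE uniformly in $\eps$. Synchronization by additive noise is established in \cite{tearne,fgs}, and a model on the sphere is treated in \cite{es}. Time-uniform Wong--Zakai estimates under contractivity conditions appear in \cite{delmoral}. Dimension-dependent signs of $\lambda$ are known for isotropic Brownian flows \cite{lejan,bh}, where symmetry makes the exponent explicit. Results (ii) and (iii) use no symmetry. They rest on an exact splitting of the linearized SLBA generator.

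\section{NOTATION AND PRELIMINARIES}

Let $\M\subset\R^d$ be a smooth, compact, connected manifold of dimension $n\ge1$ without boundary. Fix smooth vector fields $f_1,\dots,f_r$ that span every tangent space. We give $\M$ the Riemannian metric whose co-metric is $\sum_if_i\otimes f_i$. Then
\[
\Grad\psi=\sum_if_i(\psi)f_i,\qquad \Delta=\sum_i\big(f_i^2-\nabla_{f_i}f_i\big).
\]
The Riemannian norm is $\|\cdot\|$ and the ambient norm is $|\cdot|$. The unit tangent bundle is $S\M$, with elements $\theta$, and $P\M$ is its quotient by $\theta\mapsto-\theta$. We identify measures on $P\M$ with even measures on $S\M$. The Laplacian of a tangent space is $\Delta_v$. The Laplacian and gradient of its unit sphere are $\Delta_S$ and $\nabla_S$, and $|\mathbb S^{n-1}|$ is the area of that sphere. For a vector field $X$, the lift $\hat X$ to $T\M$ generates the derivative of the flow of $X$, and $X^{\rm v}$ is differentiation within the fibers in the direction $X$. Positive constants $c,C$ may change between lines.

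We use two standard results for SDEs whose coefficients are smooth and bounded, with bounded derivatives. \emph{Milstein's theorem} \cite[Ch.~1]{mt} implies that a one-step method with local mean error $O(\eps^{3/2})$ and local root-mean-square error $O(\eps)$ has root-mean-square error $O(\eps^{1/2})$ on bounded horizons. The \emph{support theorem} \cite[Ch.~VI]{iw} implies that, if a piecewise smooth control in place of the Wiener process steers a Stratonovich equation into an open set at time $t$, then the SDE lies in that set at time $t$ with positive probability.

\section{PROBLEM FORMULATION AND THE SLBA ALGORITHM}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The objective $\phi\in C^\infty(\M)$ has a unique global minimizer $x_\star$, and $H:=\Hess\phi(x_\star)$ is positive definite. \hfill$\square$
\end{assumption}

Let $W$ be a standard Wiener process in $\R^{2r}$, let $\eps\in(0,1]$, and put $w_j:=W_{(j+1)\eps}-W_{j\eps}$. For $\beta>0$, define
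\[
U^1(u):=u+c_\beta\sin2\pi u,\qquad U^2(u):=u+c_\beta(1-\cos2\pi u),\qquad c_\beta:=\frac{1+\sqrt{1+2\pi^2\beta}}{2\pi}.
\]
The McShane dither $B$ with area parameter $\beta$ agrees with $W$ on the grid $\eps\mathbb N_0$. Between the times $j\eps$ and $(j+u)\eps$, where $u\in[0,1]$, the pair $(B^{2i-1},B^{2i})$ moves by $(w_j^{2i-1}U^1(u),\,w_j^{2i}U^2(u))$ if $w_j^{2i-1}w_j^{2i}\ge0$. Otherwise, $U^1$ and $U^2$ are exchanged.

Given $\kappa>0$ and a gain $k>0$, set
\[
D:=\frac1{2\kappa},\qquad f_0:=-D\sum_i\nabla_{f_i}f_i,\qquad
g_{2i-1}:=\frac{\cos(k\phi)}{\sqrt\kappa}f_i,\qquad g_{2i}:=-\frac{\sin(k\phi)}{\sqrt\kappa}f_i.
\]
The SLBA algorithm is the random ODE
\begin{equation}\label{eq:ode}
\dot x=f_0(x)+\sum_{l=1}^{2r}g_l(x)\dot B^l_t,\qquad \beta=\kappa/k.
\end{equation}
Since $\sum_i[g_{2i-1},g_{2i}]=-(k/\kappa)\Grad\phi$, its averaged system is the Stratonovich SDE
\begin{equation}\label{eq:sde}
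\dd\bar x=(f_0-\Grad\phi)(\bar x)\,\dd t+\sum_lg_l(\bar x)\circ\dd W^l.
\end{equation}
We write $x_t^\eps(x)$ and $\bar x_t(x)=x^0_t(x)$ for the solutions from $x$, always driven by the same $W$. As in \cite[Thm.~2]{akp}, the generator of \eqref{eq:sde} is $D\Delta-\Grad\phi$. Its invariant measure $\mu_\kappa$ has density $\rho_\kappa\propto e^{-2\kappa\phi}$.

\begin{remark}
The gain only fixes the unit in which the objective is measured. Indeed, \eqref{eq:ode} is exactly the algorithm of \cite{akp} for the objective $k\phi$, the parameter $\kappa/k$, and the period $\eps/k$, observed at time $t/k$. \hfill$\square$
\end{remark}

We need the standard finite-horizon estimate for general vector fields.

\begin{lemma}\label{lem:wz}
Let $X_0,\dots,X_{2r}$ be smooth vector fields on a Euclidean space, bounded together with all derivatives, and let $\beta,T>0$. From a common initial point $z$, let $z^\eps$ solve $\dot z=X_0+\sum_lX_l\dot B^l$, and let $z^0$ solve the Stratonovich SDE with noise fields $X_l$ and drift $X_0+\beta\sum_i[X_{2i-1},X_{2i}]$. Then, uniformly in $z$, $t\le T$, and $\eps\in[0,1]$, we have $\E|z_t^\eps-z_t^0|^2\le C\eps$ and $\E\exp|z_t^\eps-z|\le C$. \hfill$\square$
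\end{lemma}

Our problem is to decide when the horizon can be removed, that is, when
\begin{equation}\label{eq:U}
\lim_{\eps\to0}\ \sup_{x\in\M}\ \sup_{t\ge0}\ \E|x_t^\eps(x)-\bar x_t(x)|^2=0,
\end{equation}
and when different solutions of \eqref{eq:ode} approach each other. Note that the supremum over time in \eqref{eq:U} is outside the expectation.

\section{THE LINEARIZED DIFFUSION AND ITS LYAPUNOV EXPONENT}

Let $v_t$ be the image of a unit tangent vector under the derivative of $x\mapsto\bar x_t(x)$. For $\theta\in S_x\M$, define
\[
s:=\dd\phi(\theta),\qquad p:=\|\Grad\phi(x)\|,\qquad m:=\Big(\sum_i\big(\dd(f_i\phi)(\theta)\big)^2\Big)^{1/2},\qquad
q:=\Big(\sum_i\hat f_i^2+D^{-1}\hat f_0\Big)\log\|v\|\Big|_{v=\theta}.
\]
The function $q$ depends only on the frame. It vanishes if the $f_i$ are Killing fields, since their flows are isometries and $\sum_i\nabla_{f_i}f_i=-\frac12\Grad\sum_i\|f_i\|^2=0$.

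\begin{lemma}\label{lem:lin}
For all $\kappa,k>0$, the following holds.
\begin{enumerate}[(a)]
\item The generator of $v_t$ is
\begin{equation}\label{eq:split}
\mathcal G=\mathcal G_0+Dk^2\big(\dd\phi(v)\big)^2\Delta_v,\qquad \mathcal G_0:=D\sum_i\hat f_i^2+\hat f_0-\widehat{\Grad\phi}.
\end{equation}
\item The induced process on $P\M$ has a unique invariant probability measure $\nu_k$. Its law converges to $\nu_k$ exponentially in total variation, and $t^{-1}\E\log\|v_t\|$ converges to
\begin{equation}\label{eq:FK}
\lambda=\lambda(\kappa,k):=\int\big[-\Hess\phi(\theta,\theta)+Dq+(n-2)Dk^2s^2\big]\,\dd\nu_k.
\end{equation}
Both limits are uniform in the initial unit vector.
\item There is an integer $t_*$ such that $\inf_{v_0\in S\M}\Prob\{\log\|v_{t_*}\|>R\}>0$ for every $R$. \hfill$\square$
\end{enumerate}
\end{lemma}

\begin{remark}
Formula \eqref{eq:FK} is the Furstenberg--Khasminskii formula for the top Lyapunov exponent of \eqref{eq:sde}. On a flat torus with the coordinate frame, \eqref{eq:split} reads
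\[
\dd v=-\Hess\phi\,v\,\dd t+k\kappa^{-1/2}\,\dd\phi(v)\,\dd\tilde W,
\]
where $\tilde W$ is independent of the state process. The quadrature component of the dither therefore moves the separation between two nearby states by a time-changed $n$-dimensional Brownian motion. The factor $n-2$ reflects the transience of this motion for $n\ge3$. However, the clock stops where $s=0$, and $\nu_k$ concentrates there as $k$ grows. The size of the last term in \eqref{eq:FK} is decided by these competing effects. \hfill$\square$
\end{remark}

At a noncritical point $x$, let $E_x:=\{\theta\in S_x\M:s=0\}$ be the set of unit vectors tangent to the level set. Let $\Omega$ be the open set of noncritical points at which $m>0$ on $E_x$. Since $m=\|H\theta\|$ above $x_\star$, the set $\Omega$ contains a punctured neighborhood of $x_\star$. Its complement is the zero set of $p^2$ times the determinant of the quadratic form $m^2+s^2$. Hence $\mu_\kappa(\Omega)=1$ whenever the manifold, the frame, and the objective are real analytic.

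\begin{theorem}\label{thm:high}
Fix $\kappa>0$.
\begin{enumerate}[(a)]
\item If $n=2$ and $\phi$ is a Morse function, then
\begin{equation}\label{eq:euler}
\lim_{k\to\infty}\lambda=\frac1{2\kappa}\Big[\int_\M\big(K+q(\mathbf t)\big)\dd\mu_\kappa-2\pi\sum_{\dd\phi(z)=0}(-1)^{\ind z}\rho_\kappa(z)\Big],
\end{equation}
where $K$ is the Gaussian curvature, $\mathbf t$ is a unit tangent to the level curves, and $\ind$ is the Morse index.
\item If $n\ge3$, then $0<\Lambda\le\liminf_{k\to\infty}\lambda/k\le\limsup_{k\to\infty}\lambda/k<\infty$, where
\begin{equation}\label{eq:slope}
\Lambda:=\frac{(n-2)|\mathbb S^{n-1}|}{2\pi\kappa}\int_\Omega\Big(\int_{E_x}\frac{\dd\theta}{m}\Big)^{-1}\mu_\kappa(\dd x)
\end{equation}
and $\dd\theta$ is surface measure. If $\mu_\kappa(\Omega)=1$, then $\lambda/k\to\Lambda$. \hfill$\square$
\end{enumerate}
\end{theorem}

Optimization requires large $\kappa$. In that regime, the relevant parameter is $k/\kappa$. Let $h_1$ be the least eigenvalue of $H$.

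\begin{theorem}\label{thm:low}
There is $\kappa^*$ such that the following holds for all $\kappa\ge\kappa^*$.
\begin{enumerate}[(a)]
\item If $n\le2$, then $\lambda\le-h_1/2$ for every $k>0$.
\item If $n\ge3$, then $\lambda\le-h_1/2$ for $k\le\gamma_-\kappa$, and $\lambda>0$ for $k\ge\gamma_+\kappa$. Here $\gamma_-:=\big(h_1/((n-2)\tr H)\big)^{1/2}$, and $\gamma_+<\infty$ depends only on $H$. \hfill$\square$
\end{enumerate}
\end{theorem}

\section{INFINITE-HORIZON TRAJECTORIES OF THE ALGORITHM}

In this section, $\kappa$ and $k$ are arbitrary but fixed, and constants may depend on them. We first transfer the exponent to pairs of nearby solutions of both \eqref{eq:ode} and \eqref{eq:sde}. For $x\ne y$, put $R^\eps_t(x,y):=|x_t^\eps(x)-x_t^\eps(y)|/|x-y|$.

\begin{lemma}\label{lem:local}
On bounded time intervals, $\E(R_t^\eps)^{\pm1}$ is bounded uniformly in $x\ne y$ and $\eps\in[0,1]$. Moreover, for every $\eta>0$ there are $T\ge1$ and $\alpha,\delta,\eps^*\in(0,1)$ such that
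\begin{equation}\label{eq:local}
\E\big[R_t^\eps(x,y)^{\pm\alpha}\big]\le e^{\alpha(\pm\lambda+\eta)t}
\end{equation}
whenever $t\in[T,T+1]$, $0<|x-y|\le\delta$, and $\eps\in[0,\eps^*]$. \hfill$\square$
\end{lemma}

A global statement also requires that distant states can be brought together by one input. The algorithm supplies such an input itself, because enlarging the loops of the dither drives both states toward $x_\star$.

\begin{lemma}\label{lem:prox}
For every $\delta>0$ there is $T_\delta$ such that $\Prob\{|\bar x_t(x)-\bar x_t(y)|<\delta\}$ is bounded away from zero for $x,y\in\M$ and $t$ in any compact subset of $[T_\delta,\infty)$. \hfill$\square$
\end{lemma}

We can now state the main result. To describe steady states, we extend $W$ to negative times.

\begin{theorem}\label{thm:main}
Property \eqref{eq:U} holds if and only if $\lambda\le0$. In addition:
\begin{enumerate}[(a)]
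\item If $\lambda<0$, there are $\alpha\in(0,1)$ and $c,C,\eps^*>0$ such that, for all $\eps\in(0,\eps^*]$, $x,y\in\M$, and $t\ge0$,
\begin{align}
\E|x_t^\eps(x)-\bar x_t(y)|^\alpha&\le C\big(\eps^{\alpha/2}+e^{-ct}|x-y|^\alpha\big),\label{eq:track}\\
\E|x_t^\eps(x)-x^\eps_t(y)|^\alpha&\le Ce^{-ct}|x-y|^\alpha.\label{eq:sync}
\end{align}
Equation \eqref{eq:ode} has a solution $x^*_t$, stationary under time shifts by $\eps$, such that for each $x\in\M$, almost surely, $|x_t^\eps(x)-x_t^*|=O(e^{-ct})$. The law of $x_0^*$ is within $C\eps^{\alpha/2}$ of $\mu_\kappa$ in the bounded-Lipschitz distance.
\item If $\lambda>0$, there are $c,\eps^*>0$ such that, for all $\eps\in(0,\eps^*]$ and all $x\ne y$,
\begin{equation}\label{eq:chaos}
\liminf_{t\to\infty}\E|x_t^\eps(x)-x_t^\eps(y)|^2\ge c.
\end{equation}
With $T_\eps:=\log(1/\eps)/(2\lambda)$, we have, for every $\sigma\in(0,1)$,
\begin{align}
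\lim_{\eps\to0}\ \sup_x\ \sup_{t\le(1-\sigma)T_\eps}\E|x_t^\eps(x)-\bar x_t(x)|^2&=0,\label{eq:before}\\
\liminf_{\eps\to0}\ \inf_x\ \inf_{t\ge(1+\sigma)T_\eps}\E|x_t^\eps(x)-\bar x_t(x)|^2&>0.\label{eq:after}
\end{align}
The bound \eqref{eq:after} also holds for any other approximation that depends on $W$ only through the increments $w_j$. \hfill$\square$
\end{enumerate}
\end{theorem}

We call the behavior in (a) \emph{synchronization} and that in (b) \emph{chaos}. By \eqref{eq:track}, a synchronizing loop retains the finite-horizon accuracy $O(\sqrt\eps)$, in probability, at all times. Its convergence to $x_t^*$ cannot be uniform in $x$ along a sample path, because the solution maps are onto $\M$. Combining the three theorems gives the following.

\begin{corollary}
For $\kappa\ge\kappa^*$ and sufficiently small $\eps$, depending on $\kappa$ and $k$, the algorithm synchronizes if $n\le2$, or if $n\ge3$ and $k\le\gamma_-\kappa$. It is chaotic if $n\ge3$ and $k\ge\gamma_+\kappa$. In particular, the tuning $k=1$ of \cite{akp} synchronizes for all large $\kappa$. If $n\ge3$, then at every $\kappa>0$ all sufficiently large gains are chaotic. \hfill$\square$
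\end{corollary}

The distributional guarantees of \cite{akp} remain valid in both regimes.

\section{PROOFS}

\pf{Lemma \ref{lem:wz}} Taylor expansion over one period gives
\[
z^\eps_\eps=z+\eps X_0+\sum_lw_0^lX_l+\sum_{l,l'}(\mathrm DX_{l'})X_l\int_0^\eps B^l\,\dd B^{l'}+O\big(|w_0|^3+\eps^{3/2}\big).
\]
We have $\int_0^1U^1\dd U^2=\frac12-c_\beta+\pi c_\beta^2=\frac12(1+\pi\beta)$ and $\E|w_0^1w_0^2|=2\eps/\pi$. Thus the iterated integral has mean $\eps/2$ for $l=l'$, mean $\beta\eps$ for $(l,l')=(2i-1,2i)$, mean $-\beta\eps$ for the reversed pair, and mean zero otherwise. Comparison with the It\^o--Taylor expansion of $z^0_\eps$ verifies the hypotheses of Milstein's theorem. This gives the first bound on the grid. Within a period, both processes move by $O(\sqrt\eps)$ in $L^2$.

The increment $Z_j$ of $z^\eps$ over period $j$ has conditional mean $O(\eps)$, and the path length in that period is at most $C(|w_j|+\eps)$. Hence $\E[e^{a\cdot Z_j}\mid w_0,\dots,w_{j-1}]\le1+C_a\eps$ for every vector $a$. Iterating, with $a$ a multiple of each signed coordinate vector, gives the second bound. For $\eps=0$, it follows from boundedness of the coefficients. \hfill$\blacksquare$

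\pf{Lemma \ref{lem:lin}} Fix $i$, and let $X:=\hat f_i$ and $Y:=k\,\dd\phi(v)f_i^{\rm v}$. The product rule gives
\[
\sqrt\kappa\,\hat g_{2i-1}=\cos(k\phi)X-\sin(k\phi)Y,\qquad \sqrt\kappa\,\hat g_{2i}=-\sin(k\phi)X-\cos(k\phi)Y.
\]
Since $X\phi=f_i(\phi)$ and $Y\phi=0$, the squares of these operators sum to $X^2+Y^2-kf_i(\phi)Y$. Also,
\[
Y^2=k^2(\dd\phi(v))^2(f_i^{\rm v})^2+kf_i(\phi)Y.
\]
The first-order terms cancel. Summing over $i$ and using $\sum_i(f_i^{\rm v})^2=\Delta_v$ proves (a).

Let $\mathcal B$ be the operator induced by $D^{-1}\mathcal G_0$ on $S\M$, and put $\Gamma(F):=\sum_i(\hat f_iF)^2$, where functions on $S\M$ are extended homogeneously of degree zero. The direction process has generator
\[
\mathcal A=D(\mathcal B+k^2s^2\Delta_S).
\]
Since $s$ is linear in $\theta$ and $\hat f_i(\dd\phi(v))=\dd(f_i\phi)(v)$, we have
\begin{equation}\label{eq:ids}
\Delta_Ss=-(n-1)s,\qquad\|\nabla_Ss\|^2=p^2-s^2,\qquad\Gamma(s)=m^2\ \text{ on }\{s=0\}.
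\end{equation}

Invariant measures on $P\M$ exist by compactness, and they all project to $\mu_\kappa$. Choose a ball $N$ around $x_\star$ that contains no other critical point and above which $m>0$. Let $O\subset P\M$ be the part of $\{s\ne0\}$ above $N$. The operator $\mathcal A$ is elliptic on $O$, and $\mathcal G$ is elliptic on the cone above $O$.

Every invariant measure $\nu$ charges $O$. Otherwise, a nonzero $\psi\ge0$ in $C_c^\infty(N)$ would give
\[
0=\int\mathcal A(\psi s^2)\,\dd\nu=2D\int\psi m^2\,\dd\nu>0.
\]
For $n\ge2$, the set $O$ is connected, since it fibers over $N\setminus\{x_\star\}$ with affine spaces as fibers. By elliptic regularity and the strong maximum principle, $\nu$ has a positive density throughout $O$. Distinct ergodic measures are mutually singular, so $\nu$ is unique. For $n=1$, uniqueness holds because $P\M=\M$.

Take coordinate balls $O_1\Subset O_2\Subset O$. By unique ergodicity and compactness, there are an integer $T$ and $c>0$ such that, from every initial direction, the process lies in $O_1$ with probability at least $c$ at some deterministic time $t\le T$. After decreasing $c$, we may also require $\log\|v_t\|\ge-C$. An elliptic diffusion killed outside a smooth bounded domain has a continuous positive kernel in the interior. Apply this fact in $O_2$ over the remaining time $T+1-t\in[1,T+1]$. It gives Doeblin's condition at $t_*:=T+1$, and hence exponential convergence. Applied to $\mathcal G$, which commutes with dilations, in bounded portions of the cone above $O_2$, it gives (c).

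Finally, $\Delta_v\log\|v\|=(n-2)\|v\|^{-2}$, so the integrand of \eqref{eq:FK} is $\mathcal G\log\|v\|$. It\^o's formula completes the proof of (b). \hfill$\blacksquare$

\pf{Theorem \ref{thm:high}} Let $n\ge2$ and $k\ge1$, and define the measure $\zeta_k:=ks^2\nu_k$. Then
\begin{equation}\label{eq:lamzeta}
\lambda=\int\big[-\Hess\phi(\theta,\theta)+Dq\big]\dd\nu_k+(n-2)Dk\,\zeta_k(S\M).
\end{equation}
Invariance of $\nu_k$ means that, for every smooth $F$ on $S\M$,
\begin{equation}\label{eq:inv}
k^{-1}\int\mathcal BF\,\dd\nu_k+\int\Delta_SF\,\dd\zeta_k=0.
\end{equation}

\emph{Step 1: An upper bound.} Put
\[
\tilde p:=\sqrt{p^2+1/k},\qquad u:=s/\tilde p,\qquad e:=1/(k\tilde p^2),\qquad J:=\sqrt{u^2+e^2},\qquad F:=\tfrac12u^2-2J.
\]
Then $|u|\le1$ and $e\le1$. The derivatives of $u$ and $e$ of order $j=1,2$ are $O(\tilde p^{-j})$. Since $J\ge e$, the function $F$ is bounded, its first derivatives are $O(\sqrt k)$, and its second derivatives are $O(\tilde p^{-2}/e)=O(k)$. By \eqref{eq:ids},
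\[
\Delta_S\tfrac12u^2=1-e-nu^2,\qquad \Delta_SJ\le\frac{e^2}{J^3}-(n-1)\frac{u^2}{J}\le\frac{e^2}{J^3}-(n-1)(|u|-e).
\]
Using $2(n-1)|u|\ge nu^2$ and $ks^2=u^2/e$, we obtain
\[
ks^2\Delta_SF\ge ks^2-(2n-1)u^2-2u^2e/J^3\ge ks^2-(2n+1).
\]
Apply \eqref{eq:inv} to $\psi F$, where $\psi\ge0$ is a smooth function on $\M$. This gives
\[
\int\psi\,\dd\zeta_k\le C\int\psi\,\dd\mu_\kappa+O(k^{-1/2}),
\]
with $C$ independent of $\psi$. Thus the masses of $\zeta_k$ are bounded, and any weak limit $\zeta$ as $k\to\infty$ has base marginal at most $C\mu_\kappa$.

For a fixed test function, \eqref{eq:inv} gives $\int\Delta_SF\,\dd\zeta=0$. Every smooth function with zero mean on each fiber has the form $\Delta_SF$. Therefore
\begin{equation}\label{eq:zeta}
\zeta=w(x)\,\mu_\kappa(\dd x)\,\dd\theta
\end{equation}
for a bounded function $w\ge0$.

\emph{Step 2: Surfaces.} Step 1 gives $\int s^2\dd\nu_k=O(1/k)$. If $n=2$ and $\phi$ is Morse, every limit of $\nu_k$ is therefore the image of $\mu_\kappa$ under $x\mapsto\pm\mathbf t(x)$. By \eqref{eq:lamzeta},
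\[
\lambda\to\int[-\Hess\phi(\mathbf t,\mathbf t)+Dq(\mathbf t)]\,\dd\mu_\kappa.
\]
The geodesic curvature of the boundary of $\M_a:=\{\phi\le a\}$ is $\Hess\phi(\mathbf t,\mathbf t)/p$. Write $\rho_\kappa=\varrho\circ\phi$, where $\varrho(a)\propto e^{-2\kappa a}$. The coarea and Gauss--Bonnet formulas give
\[
\int\Hess\phi(\mathbf t,\mathbf t)\,\dd\mu_\kappa=\int_{\R}\varrho(a)\Big(2\pi\chi(\M_a)-\int_{\M_a}K\Big)\dd a.
\]
Now substitute $\chi(\M_a)=\sum_{\dd\phi(z)=0,\,\phi(z)\le a}(-1)^{\ind z}$ and $\int_b^\infty\varrho=D\varrho(b)$. This proves \eqref{eq:euler}.

\emph{Step 3: Identification of $w$.} Let $n\ge3$ and $\psi\in C_c^\infty(\Omega)$. Above $\Omega$, define the smooth functions
\[
y:=\frac{sp}{\sqrt{m^2+s^2}},\qquad F:=\frac{\psi}{p^2}\int_0^y\arctan(ka)\,\dd a.
\]
The chain rule gives
\[
k^{-1}\mathcal BF+ks^2\Delta_SF=\frac\psi{p^2}\Big[\frac{\Gamma(y)+k^2s^2\|\nabla_Sy\|^2}{1+k^2y^2}+ks^2\arctan(ky)\,\Delta_Sy\Big]+O(k^{-1}).
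\]
On $\{s=0\}$, \eqref{eq:ids} yields $\Gamma(y)=p^2$ and $\|\nabla_Sy\|=p^2/m$. Hence, above the support of $\psi$,
\[
\Gamma(y)=p^2+O(|s|),\qquad s^2\|\nabla_Sy\|^2=y^2\big(p^2+O(|s|)\big).
\]
The fraction in the bracket is thus $p^2+O(|s|)$, uniformly in $k$. By \eqref{eq:inv},
\begin{equation}\label{eq:key}
\int\psi\,\dd\mu_\kappa=-\int\frac\psi{p^2}\arctan(ky)\,\Delta_Sy\,\dd\zeta_k+O\Big(k^{-1}+\int|s|\,\dd\nu_k\Big).
\end{equation}
Since $|s|\le ks^2+k^{-1}$, this implies a bound that we will use again:
\begin{equation}\label{eq:lower}
\int\psi\,\dd\mu_\kappa\le C\big(\zeta_k(S\M)+k^{-1}\big).
\end{equation}

Let $k\to\infty$ along a sequence for which $\zeta_k\to\zeta$. The error in \eqref{eq:key} vanishes by Step 1. Its integrand is uniformly bounded, and converges locally uniformly off $\{s=0\}$. Above $\Omega$, that set is $\zeta$-null by \eqref{eq:zeta}. The divergence theorem on the two hemispheres gives
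\[
\int_{S_x\M}\operatorname{sgn}(y)\,\Delta_Sy\,\dd\theta=-2\int_{E_x}\frac{p^2}{m}\,\dd\theta.
\]
Therefore $\pi w(x)\int_{E_x}m^{-1}\dd\theta=1$ for almost every $x\in\Omega$. Substituting this into \eqref{eq:zeta} and \eqref{eq:lamzeta} proves (b). \hfill$\blacksquare$

\pf{Theorem \ref{thm:low}} Let $h_1(x)$ be the least eigenvalue of $\Hess\phi(x)$. We have $s^2\le p^2$, and integration by parts gives $\int p^2\dd\mu_\kappa=D\int\Delta\phi\,\dd\mu_\kappa$. Hence
\[
\lambda\le-\int h_1(x)\,\dd\mu_\kappa+D\sup|q|+\max\{n-2,0\}(Dk)^2\int\Delta\phi\,\dd\mu_\kappa.
\]
As $\kappa\to\infty$, the two integrals tend to $h_1$ and $\tr H$. This proves (a). It also proves the first claim of (b), because $(n-2)(\gamma_-/2)^2\tr H=h_1/4$.

For the second claim, observe that \eqref{eq:sde} is unchanged if the frame, the objective, the constant $D$, and the gain are replaced by
\[
\sqrt D\,f_i,\qquad\phi/D,\qquad1,\qquad k':=Dk.
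\]
Use normal coordinates $\xi$ at $x_\star$ for the new metric. As $\kappa\to\infty$, the metric converges to the Euclidean one, the frame to a constant frame, and the objective, less its minimum, to $\frac12\xi^\top H\xi$. These limits hold with all derivatives on compact sets. By Laplace's method, the Gibbs measure converges to $\mathcal N(0,H^{-1})$.

Fix a nonzero $\psi\ge0$ supported in $\{1<|\xi|<2\}$, and apply \eqref{eq:lower} to the rescaled problem. Its derivation involves only $\psi$, $p$, $m^2$, $s$, and the coefficients of $\mathcal B$ above this annulus. These converge smoothly to limits determined by $H$, with $p\to|H\xi|>0$ and $m\to|H\theta|>0$. Consequently, for large $\kappa$ and all $k'\ge1$, we have $k'\zeta_{k'}(S\M)\ge c_Hk'-1$, where $c_H>0$ depends only on $H$. The first term of \eqref{eq:lamzeta} is unaffected by the rescaling, and is at least $-\|H\|-1$ for large $\kappa$. Therefore
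\[
\lambda\ge-\|H\|-1+(n-2)\Big(\frac{c_Hk}{2\kappa}-1\Big),
\]
which is positive once $k/\kappa$ exceeds a constant depending only on $H$. \hfill$\blacksquare$

\pf{Lemma \ref{lem:local}} Extend $f_0$ and the $g_l$ to compactly supported fields on $\R^d$. Write $y=x+a\vartheta$, with $a\ge0$ and $|\vartheta|=1$. If both points move along a field $X$, and $\ell$ is the logarithm of the factor by which their distance has changed, then
\begin{equation}\label{eq:polar}
\dot x=X(x),\qquad\dot a=a\,\vartheta^\top Z,\qquad\dot\vartheta=Z-(\vartheta^\top Z)\vartheta,\qquad\dot\ell=\vartheta^\top Z,\qquad Z:=\int_0^1\mathrm DX(x+ua\vartheta)\vartheta\,\dd u.
\end{equation}
This lift is smooth up to $a=0$. It preserves Lie brackets for $a>0$, where it comes from a change of variables, and hence also at $a=0$. Its coefficients do not involve $\ell$, and $(x,a,\vartheta)$ stays in a compact set. After a cutoff, Lemma~\ref{lem:wz} therefore applies. For $\ell_t^\eps=\log R_t^\eps$, it gives
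\[
\E e^{|\ell_t^\eps|}\le C,\qquad\E|\ell_t^\eps-\ell_t^0|\le C\sqrt\eps
\]
on bounded horizons. The first claim follows.

If $a=0$ and $\vartheta$ is tangent to $\M$, then $\ell_t^0$ is the logarithmic growth of a tangent vector in the ambient norm. By Lemma~\ref{lem:lin}(b) and equivalence of norms, there is $T$ such that $|\E\ell_t^0-\lambda t|\le\eta t/4$ for all such initial data and all $t\ge T$. A chord of $\M$ of length $a$ has direction within $O(a)$ of a tangent direction. Continuous dependence on initial data thus gives $|\E\ell_t^\eps-\lambda t|\le\eta t/2$ for $t\in[T,T+1]$ and small $a$ and $\eps$. Finally, for $\alpha\le1/2$,
\[
\E e^{\pm\alpha\ell_t^\eps}\le1\pm\alpha\E\ell_t^\eps+C\alpha^2.
\]
Choosing $\alpha$ small proves \eqref{eq:local}. \hfill$\blacksquare$

\pf{Lemma \ref{lem:prox}} The control system associated with \eqref{eq:sde} is
\begin{equation}\label{eq:control}
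\dot x=f_0-\Grad\phi+\sum_lg_l\,\dot u^l.
\end{equation}
For $A>1$, take as $u$ a McShane dither with area parameter $(A-1)\kappa/k$. By Lemma~\ref{lem:wz}, as its period tends to zero, the solutions approximate a diffusion with generator $D\Delta-A\Grad\phi$. The law of this elliptic diffusion converges to $\mu_{A\kappa}$, uniformly in the initial point.

Choose $A$ so that $\mu_{A\kappa}$ gives mass greater than $3/4$ to the ambient ball of radius $\delta/4$ around $x_\star$. For $t$ beyond some $T_\delta$, the diffusion then lies in that ball with probability greater than $2/3$, from every initial point. For such $t$ and a small enough period, the solutions of \eqref{eq:control} from $x$ and from $y$ are therefore both within $\delta/2$ of $x_\star$ with positive probability. In particular, some piecewise smooth control brings them within distance $\delta$ of each other.

The support theorem, applied to the pair, shows that the probability in the statement is positive. It is lower semicontinuous in $(t,x,y)$, so it is bounded away from zero on compact sets. \hfill$\blacksquare$

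\pf{Theorem \ref{thm:main}} Given $\eta>0$, take $T,\alpha,\delta$ from Lemma~\ref{lem:local}, and put
\[
b:=\eps\lceil T/\eps\rceil\in[T,T+1],\qquad V(x,y):=\min\{1,|x-y|/\delta\}^\alpha.
\]
The function $V$ is a metric comparable to $|x-y|^\alpha$. Let $\Psi_t$ denote either solution map, $x_t^\eps$ or $\bar x_t$. The pairs of solution maps over successive intervals of length $b$ are independent and identically distributed.

\emph{The case $\lambda<0$.} Take $\eta=|\lambda|/2$. By \eqref{eq:local},
\[
\E V(\Psi_bx,\Psi_by)\le e^{-\alpha\eta T}V(x,y)\qquad\text{if }|x-y|\le\delta.
\]
For all other pairs, the left side is at most $1=V(x,y)$. Hence $V$ is a supermartingale along multiples of $b$.

Fix an integer $N\ge1$ with $NT\ge T_{\delta/4}$. By Lemmas~\ref{lem:prox} and~\ref{lem:wz}, we have $\Prob\{|\Psi_{Nb}x-\Psi_{Nb}y|<\delta/2\}\ge c$ for all pairs and all small $\eps$. Use this for distant pairs, and the supermartingale property for close pairs. We obtain $c_0<1$, independent of $\eps$, with
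\[
\E V(\Psi_{Nb}x,\Psi_{Nb}y)\le c_0V(x,y)\qquad\text{for all }x,y.
\]
Iteration gives \eqref{eq:sync} at multiples of $Nb$. The triangle inequality and Lemma~\ref{lem:wz} show that $a_j:=\E V(x^\eps_{jNb}(x),\bar x_{jNb}(y))$ satisfies
\begin{equation}\label{eq:rec}
a_{j+1}\le c_0a_j+C\eps^{\alpha/2}.
\end{equation}
This gives \eqref{eq:track} at the same times. Lemma~\ref{lem:wz} and the first claim of Lemma~\ref{lem:local} extend both bounds to all times. Since $\M$ is bounded, \eqref{eq:U} follows.

Let $z_j$ be the value at time zero of the solution of \eqref{eq:ode} that starts from $x_\star$ at time $-j\eps$. By \eqref{eq:sync}, $\E|z_{j+1}-z_j|^\alpha\le Ce^{-cj\eps}$. Hence $z_j$ converges almost surely to a point $x_0^*$ that is independent of the future increments. The solution $x_t^*:=x_t^\eps(x_0^*)$ is stationary, because $x^*_\eps$ is the same limit for the shifted path.

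Apply \eqref{eq:sync} with $y=x_0^*$. Since $\alpha<1$, the Borel--Cantelli lemma gives $|x_t^\eps(x)-x_t^*|=O(e^{-c't})$ on the grid, for some $c'>c$. Within period $j$, distances grow by at most the factor $e^{C(|w_j|+\eps)}$, which is $e^{o(j)}$ almost surely. This proves the pathwise claim. The claim on the law follows from \eqref{eq:track} with $x=x_0^*$, by letting $t\to\infty$ on the grid.

\emph{The case $\lambda>0$.} Take $\eta=\sigma\lambda/3$. Now $\E V(\Psi_bx,\Psi_by)\le e^{\alpha(\lambda+\eta)b}V(x,y)$ for all pairs. The argument for \eqref{eq:rec} gives
\[
\E|x_t^\eps(x)-\bar x_t(x)|^\alpha\le C\eps^{\alpha/2}e^{\alpha(\lambda+\eta)t},
\]
which proves \eqref{eq:before}. The negative moments in Lemma~\ref{lem:local} give, for all $x\ne y$,
\[
\E|\Psi_bx-\Psi_by|^{-\alpha}\le e^{-\alpha(\lambda-\eta)b}|x-y|^{-\alpha}+C.
\]
Iterating yields $\E|\Psi_tx-\Psi_ty|^{-\alpha}\le C(1+e^{-\alpha(\lambda-\eta)t}|x-y|^{-\alpha})$. By Jensen's inequality,
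\begin{equation}\label{eq:repel}
\E|\Psi_tx-\Psi_ty|^2\ge c\qquad\text{whenever }|x-y|\,e^{(\lambda-\eta)t}\ge1.
\end{equation}
This proves \eqref{eq:chaos}.

For \eqref{eq:after}, fix a small $\tau\in(0,1)$, let $\eps\le\tau$, and put $t_0:=\eps\lceil1/\eps\rceil$ and $t_1:=t_0+\eps\lceil\tau/\eps\rceil$. Construct a Wiener process $W'$ from $W$ by independently resampling its bridges between the grid points in $[t_0,t_1]$. Let $\bar x'$ solve \eqref{eq:sde} driven by $W'$. The approximation $x^\eps$ is the same for $W$ and $W'$, so
\begin{equation}\label{eq:resample}
\E|\bar x_t-\bar x'_t|^2\le4\,\E|x_t^\eps-\bar x_t|^2.
\end{equation}

Fix a closed ball without critical points. By ellipticity, $\bar x_{t_0}$ lies in it with probability at least $c$. Condition on $\bar x_{t_0}=z$ in this ball. The It\^o--Taylor expansion over period $j$ is
\[
\bar x_{(j+1)\eps}-\bar x_{j\eps}=\eps g_0+\sum_lg_lw_j^l+\sum_{l,l'}(\mathrm Dg_{l'})g_l\,I_j^{ll'}+r_j.
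\]
Here $g_0$ is the ambient It\^o drift, the coefficients are evaluated at $\bar x_{j\eps}$, and the $I_j^{ll'}$ are iterated It\^o integrals. The remainder has conditional mean $O(\eps^2)$ and second moment $O(\eps^3)$.

Subtract the expansion for $\bar x'$. Gronwall's inequality gives $\E|\bar x_{j\eps}-\bar x'_{j\eps}|^2\le C\tau\eps$ on the window. Also, both processes stay within $O(\sqrt\tau)$ of $z$ in $L^2$. The symmetric part of $I_j$ depends only on $w_j$. Summing the differences and freezing the second-order coefficients at $z$, we obtain, by orthogonality of martingale increments,
\[
\bar x_{t_1}-\bar x'_{t_1}=\Sigma+O_{L^2}(\tau\sqrt\eps),\qquad\Sigma:=\sum_j\sum_{l<l'}[g_l,g_{l'}](z)\,\Xi_j^{ll'},
\]
where $\Xi_j^{ll'}$ is the difference of the L\'evy areas of $W$ and $W'$ over period $j$.

These differences are centered, have variance $\eps^2/2$ and fourth moment $O(\eps^4)$, and are independent for different $j$. They are uncorrelated for different pairs $(l,l')$, as one sees by changing the sign of one coordinate. Since $\sum_i[g_{2i-1},g_{2i}]$ does not vanish on the ball, we get
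\[
\E|\Sigma|^2\ge c\tau\eps,\qquad\E|\Sigma|^4\le C\tau^2\eps^2,
\]
with constants independent of $\tau$. For a sufficiently small fixed $\tau$, the Paley--Zygmund and Chebyshev inequalities give $\Prob\{|\bar x_{t_1}-\bar x'_{t_1}|\ge c\sqrt\eps\}\ge c$. After $t_1$, the two solutions are driven by the same noise. Since $(1+\sigma)(\lambda-\eta)>\lambda$, the bounds \eqref{eq:repel} and \eqref{eq:resample} prove \eqref{eq:after}. The only property of $x^\eps$ used here was its dependence on the increments alone.

\emph{The case $\lambda=0$.} We first show that the two-point motion of \eqref{eq:sde} has no invariant probability measure off the diagonal. Let $P$ be its time-one transition operator, and put
\[
L(x,y):=\log\frac{\operatorname{diam}\M}{|x-y|}\ge0,\qquad e_j:=P^{j+1}L-P^jL.
\]
The functions $e_j$ are uniformly bounded. At $a=0$ in \eqref{eq:polar}, with $\vartheta$ tangent, the corresponding mean increment is $O(e^{-c_1j})$, by Lemma~\ref{lem:lin}(b) and $\lambda=0$. The lifted SDE is Lipschitz in its initial data, in $L^1$, with constant $Ce^{C_1t}$. Hence
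\begin{equation}\label{eq:ej}
|e_j|\le C\big(e^{-c_1j}+e^{C_1j-L}\big).
\end{equation}
Define $F:=L+\sum_{0\le j<\lfloor L/(4C_1)\rfloor}e_j$. Then $F-L$ is bounded.

Fix a starting pair, write $L_0$ for its value of $L$, and put $N:=\lfloor L_0/(4C_1)\rfloor$. At this pair,
\[
PF-F=P(F-P^NL)+e_N.
\]
Where $|L-L_0|\le L_0/2$, the difference $F-P^NL$ involves only terms $e_j$ with $L_0/(8C_1)-1\le j\le3L_0/(8C_1)$. By \eqref{eq:ej}, it is exponentially small in $L_0$. The complementary set is reached in one step with probability $O(e^{-L_0/2})$, by Lemma~\ref{lem:local}, and there $|F-P^NL|\le C(1+N)$. Thus $|PF-F|\le Ce^{-2c_2L}$ for some $c_2\in(0,1/2]$. Another use of Lemma~\ref{lem:local} gives the same bound for $P^{t_*}F-F$.

Let $Z$ be the increment of $F$ over time $t_*$. By Lemma~\ref{lem:lin}(c) and continuous dependence in \eqref{eq:polar}, we have $\Prob\{|Z|\ge1\}\ge c$ when $L$ is large. Hence $\E[e^{-c_2Z}-1+c_2Z]\ge c$ there. For $G:=F+e^{-c_2F}$ and large $L$, it follows that
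\[
P^{t_*}G-G\ge ce^{-c_2L}-Ce^{-2c_2L}>0.
\]
Since $G-L$ is bounded, for large $R$ the function $G_R:=\max\{G,R\}$ satisfies $P^{t_*}G_R\ge G_R$ everywhere, strictly on $\{G>R\}$.

Suppose that $\pi$ is an invariant probability measure off the diagonal. Under $\pi$, the increment of $G_R$ is an integrable difference of identically distributed variables. Truncation shows that its mean is zero. Hence $\pi\{G>R\}=0$, whereas Lemma~\ref{lem:prox} implies that $\pi$ charges every neighborhood of the diagonal. This is a contradiction.

The diagonal and its complement are both invariant, so every invariant measure is carried by the diagonal. Krylov--Bogoliubov averaging now gives $\liminf_{t\to\infty}I(t)=0$, where
\[
I(t):=\iint\E|\bar x_t(x)-\bar x_t(y)|^2\,\mu_\kappa(\dd x)\mu_\kappa(\dd y).
\]
Put $\omega(t):=\sup_{x,y}\E|\bar x_t(x)-\bar x_t(y)|^2$. This function is nonincreasing, by the Markov property. At time one, each solution has a uniformly bounded density with respect to $\mu_\kappa$. Compare both solutions with a third one, started at that time from an independent sample of $\mu_\kappa$. This gives $\omega(t+1)\le CI(t)$, and so $\omega(t)\to0$.

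Finally, for any $T'$ and $t\ge T'+1$, restart \eqref{eq:sde} from the state of the algorithm at a grid time in $[t-T'-1,t-T']$. Lemma~\ref{lem:wz} yields
\[
\E|x_t^\eps(x)-\bar x_t(x)|^2\le2\omega(T')+C_{T'}\eps,
\]
and it gives this bound directly for smaller $t$. Letting $\eps\to0$ and then $T'\to\infty$ proves \eqref{eq:U}. \hfill$\blacksquare$

\section{EXAMPLES}

Let $\M=\mathbb S^n$, with the frame of all coordinate rotations $x^i\partial_j-x^j\partial_i$, $i<j$. The metric is the round one, and $f_0$ and $q$ vanish. Take $\phi=1-z$, where $z:=x_\star^\top x$. Then $\Hess\phi(\theta,\theta)=z$ and $m^2=1-s^2$.

For $n=2$, this is the example simulated in \cite{akp}. Formula \eqref{eq:FK} gives
\[
\lambda=-\int z\,\dd\mu_\kappa=\frac1{2\kappa}-\coth2\kappa<0,
\]
in agreement with \eqref{eq:euler}. This example therefore synchronizes at every temperature and gain. For $n=3$, Theorem~\ref{thm:high}(b) gives $\lambda\sim k/(\pi\kappa)$ as $k\to\infty$. The same linear objective is thus chaotic at high gain, although it has no spurious local minimum.

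Chaos also occurs on $\mathbb S^2$. For small $\eta>0$, the objective $(x^3)^2+\eta x^1$ has one minimum and one saddle on the equator, and two maxima near the poles. Fix $\kappa$ and let $\eta\to0$. The equatorial terms in \eqref{eq:euler} cancel, and the bracket tends to $1-4\pi\min\rho_\kappa>0$. Hence, at each fixed temperature, a sufficiently flat circular valley is chaotic at high gain.

For the linear objective, the whole transition can be computed in high dimension.

\begin{proposition}\label{prop:sphere}
Let $\phi=1-z$ on $\mathbb S^n$, with the rotation frame. Fix $\tau,\gamma>0$, and set $\kappa=n/(2\tau)$ and $k=\gamma\sqrt n$. Let $z_0\in(0,1)$ solve $1-z_0^2=\tau z_0$, and let $\mathsf N$ be a standard normal variable. Then
\[
\lim_{n\to\infty}\lambda=\frac1{z_0}\bigg[\Big(\E\frac1{1+(\gamma\tau z_0\mathsf N)^2}\Big)^{-1}-1-z_0^2\bigg].
\]
The limit increases strictly from $-z_0$ to $+\infty$ with $\gamma$, and so it has exactly one zero. \hfill$\square$
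\end{proposition}

\pf{Proposition \ref{prop:sphere}} Here $s=-x_\star^\top\theta$. The rotations act on $\theta$ through the Laplacian of $\mathbb S^n$, and the gradient drift gives $\dot s=-zs$. By \eqref{eq:ids},
\[
\mathcal AF(s)=D\big[1-s^2+k^2s^2(1-z^2-s^2)\big]F''-\big[z+Dn+(n-1)Dk^2s^2\big]sF'.
\]
Put $\xi:=\sqrt n\,s$. The identity $\int\mathcal A\xi^2\,\dd\nu_k=0$ bounds $\int\xi^4\dd\nu_k$ uniformly in $n\ge2$. The density of $z$ is proportional to $e^{nz/\tau}(1-z^2)^{(n-2)/2}$, so $z\to z_0$ in probability.

Let $b:=1-z_0^2=\tau z_0$, and note that $z_0+\tau=\tau/b$. Every limit law $\pi$ of $\xi$ then satisfies
\[
\int(1+\gamma^2b\xi^2)\big(F''-\xi F'/b\big)\,\dd\pi=0,\qquad F\in C_c^\infty(\R).
\]
Thus $(1+\gamma^2b\xi^2)\pi$ is a multiple of $\mathcal N(0,b)$. Since $\pi$ has mass one,
\[
1+\gamma^2b\int\xi^2\dd\pi=\Big(\E\frac1{1+(\gamma b\mathsf N)^2}\Big)^{-1}.
\]
By \eqref{eq:FK} and the fourth-moment bound, $\lambda\to-z_0+\tau\gamma^2\int\xi^2\dd\pi$, which is the stated expression. \hfill$\blacksquare$

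In this family, the critical ratio $k/\kappa$ is of order $n^{-1/2}$.

\section{CONCLUSIONS}

For smooth objectives with a unique, nondegenerate global minimizer, we characterized when stochastic Lie-bracket averaging is valid uniformly in time. At low temperature and moderate gain, the algorithm has a steady-state solution that attracts each initial condition almost surely. In dimension three or more, a large gain destroys this property for every such objective, without changing the limiting law. The Langevin generator alone therefore does not determine the stability of the loop. Open questions include the uniqueness of the critical gain in fixed dimension, and the dependence of the admissible dither period on the gain and the temperature.

\end{document}
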